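# A short proof of the error bound for smooth neighborhood recommender systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth neighborhood recommender fits a latent factor model to ratings pooled over similar user-item pairs. Dai, Wang, Shen and Qu (2019) bounded its prediction error by an empirical process argument on a dyadic partition of the parameter space. In this article, we derive their theorem from the triangle inequality and one exponential moment. The estimator is a penalized nearest point to the matrix of smoothed ratings, so its error is at most twice the error of that matrix, plus a penalty term. The proof uses no supremum over parameters, no partition and no union bound. It also gives explicit constants and, for a correspondingly small penalty, removes the logarithmic factor from the convergence rate.

**Keywords:** Kernel smoothing, Latent factor model, Minimum distance, Neighborhood, Sub-Gaussian errors.

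## 1. Introduction

A recommender system must estimate an $n\times m$ matrix of preferences from a small fraction of its entries. Covariates and networks help by indicating which user-item pairs should behave alike, even when a user or an item has no ratings.

Two common approaches are regularized factorization (Paterek, 2007) and averaging over neighbors (Bell and Koren, 2007). Dai et al. (2019) combine them in a locally weighted factorization, and their main theorem is an exponential tail bound for its root mean square error. Tarzanagh and Michailidis (2022) extend the method to tensors, with a consistency analysis that they describe as similar and a rate that keeps the logarithmic factor. Yu (2021) and Zhang and Qiu (2025) study other smoothing estimators for matrices. The original proof is the only one we know for the theorem of Dai et al. (2019).

That proof has several layers. First, the error probability is bounded by the outer probability of an event involving a supremum over the parameter space. Second, the space is cut into infinitely many dyadic shells. Third, a bias term and a noise term are bounded uniformly on each shell by the Cauchy-Schwarz inequality. Fourth, a union bound is taken over the $nm$ entries, and the results are summed over the shells.

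In this article, we eliminate the parameter space before any probability enters. A deterministic inequality compares the estimator with a matrix of weighted averages of the ratings, and only that matrix has to be analyzed.

The tools are not new. Completing the square in the cost function is Lemma 1 of Dai et al. (2019), which their proof of the theorem does not invoke; we reprove it in one line. Applying the triangle inequality to a nearest point is standard in minimum distance estimation (Yatracos, 1985) and low-rank approximation (Achlioptas and McSherry, 2007). Linearizing a square with an auxiliary Gaussian variable is a classical device, used for example by Hsu et al. (2012). A convexity argument for sums of dependent sub-Gaussian squares appears in Zajkowski (2018, Proposition 2.4). Our contribution is the observation that these steps suffice for the whole theorem. No result from these papers is assumed.

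Section 2 sets up the model, Section 3 gives the estimator and the deterministic inequality, and Section 4 states the error bounds. Section 5 summarizes, and all proofs are in the Appendix.

## 2. Regularized latent factors

There are $n$ users, $m$ items and $N=nm\ge 2$ user-item pairs. Throughout, $a=(u,i)$ ranges over all pairs, and $b$ ranges over the nonempty set $\Omega$ of observed pairs. The ratings follow

$$
r_b=\theta^0_b+\varepsilon_b,\qquad \boldsymbol\theta^0=\boldsymbol P^0(\boldsymbol Q^0)^T,\qquad \max_a|\theta^0_a|\le L,
$$

where $\boldsymbol P^0\in\mathbb R^{n\times K}$ and $\boldsymbol Q^0\in\mathbb R^{m\times K}$. Each pair has a covariate vector $\boldsymbol x_a$, and $S_{aa'}\in\{0,1\}$ indicates whether two pairs are linked in the network. Without covariates we set $\boldsymbol x_a\equiv 0$, and without a network we set $S_{aa'}\equiv1$.

For factor matrices $\boldsymbol P$ and $\boldsymbol Q$ with rows $\boldsymbol p_u$ and $\boldsymbol q_i$, the penalty is

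$$
\Lambda(\boldsymbol P,\boldsymbol Q)=\lambda_1\sum_{u=1}^nJ(\boldsymbol p_u)+\lambda_2\sum_{i=1}^mJ(\boldsymbol q_i),
$$

where $\lambda_1,\lambda_2\ge0$ and $J$ is any nonnegative function. Write $\Lambda_0=\Lambda(\boldsymbol P^0,\boldsymbol Q^0)$. Errors are measured in the normalized Frobenius norm:

$$
\|\boldsymbol\theta\|=\Big(\frac1N\sum_a\theta_a^2\Big)^{1/2},\qquad 
\mathrm{RMSE}(\hat{\boldsymbol\theta},\boldsymbol\theta^0)=\|\hat{\boldsymbol\theta}-\boldsymbol\theta^0\|.
$$

## 3. Methods

### 3.1. The estimator

Take weights $\omega_{ab}\ge0$ such that $\sum_b\omega_{ab}=1$, and $\omega_{ab}=0$ whenever $S_{ab}=0$. The cost function of Dai et al. (2019) is

$$
\mathcal L(\boldsymbol P,\boldsymbol Q)=\frac1N\sum_a\sum_b\omega_{ab}(r_b-\theta_a)^2+\Lambda(\boldsymbol P,\boldsymbol Q),\qquad \boldsymbol\theta=\boldsymbol P\boldsymbol Q^T.
$$

Their theorem concerns $\hat{\boldsymbol\theta}=\hat{\boldsymbol P}\hat{\boldsymbol Q}^T$, where $(\hat{\boldsymbol P},\hat{\boldsymbol Q})$ minimizes $\mathcal L$ subject to $\max_a|\theta_a|\le L$. We allow any estimator satisfying

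$$
\mathcal L(\hat{\boldsymbol P},\hat{\boldsymbol Q})\le\mathcal L(\boldsymbol P^0,\boldsymbol Q^0), \tag{1}
$$

which includes every global minimizer, with or without the constraint.

### 3.2. Reduction to the smoothed ratings

Let $\bar{\boldsymbol r}$ be the $n\times m$ matrix with entries $\bar r_a=\sum_b\omega_{ab}r_b$.

**Lemma 1** *For any values of the ratings, (1) implies*

$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta^0\|\le2\|\bar{\boldsymbol r}-\boldsymbol\theta^0\|+\sqrt{\Lambda_0}.
$$

The right-hand side does not involve the estimator, so nothing needs to be controlled uniformly over the parameter space.

## 4. Theory

This section states the tail bound and the resulting convergence rate. Probabilities are conditional on the design, meaning the covariates, the network, $\Omega$, the weights and the true factors. We use two assumptions.

**Assumption A.** For some constants $c_1,\alpha>0$ and all pairs $a,a'$,

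$$
|\theta^0_a-\theta^0_{a'}|\le c_1\sqrt K\max\big\{\|\boldsymbol x_a-\boldsymbol x_{a'}\|_2^\alpha,\ I(S_{aa'}=0)\big\}.
$$

**Assumption B.** Given the design, the errors $\varepsilon_b$ are independent, and for some $\sigma>0$ they satisfy $Ee^{t\varepsilon_b}\le e^{\sigma^2t^2/2}$ for all real $t$.

Assumption A is that of Dai et al. (2019). Assumption B spells out their sub-Gaussian condition in the form their proof uses, when it applies the Chernoff bound to $\sum_b\omega_{ab}\varepsilon_b$ with the weights held fixed. Their further conditions of bounded and identically distributed covariates are not needed. Define

$$
\kappa_1=\max_a\sum_b\omega_{ab}\|\boldsymbol x_a-\boldsymbol x_b\|_2^\alpha,\qquad
\kappa_2=\max_a\sum_b\omega_{ab}^2,\qquad
\rho=\max\{\sqrt K\kappa_1,\sqrt{\kappa_2}\}.
$$

**Theorem 1** *Under Assumptions A and B, let $\eta>0$ satisfy $\Lambda_0\le\eta^2/4$.*

*(i) If $\eta\ge8c_1\sqrt K\kappa_1$, then*

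$$
\Pr\big(\mathrm{RMSE}(\hat{\boldsymbol\theta},\boldsymbol\theta^0)\ge\eta\big)\le\sqrt2\exp\Big\{-\frac{\eta^2}{256\,\sigma^2\kappa_2}\Big\}. \tag{2}
$$

*(ii) If $\eta\ge\rho\log(nm)$, then*

$$
\Pr\big(\mathrm{RMSE}(\hat{\boldsymbol\theta},\boldsymbol\theta^0)\ge\eta\big)\le\exp\Big\{-\frac{c_2\eta^2}{\kappa_2}+\log(nm)\Big\}, \tag{3}
$$

*where $c_2^{-1}=256\max\{\sigma^2,\,2L^2e^{8c_1}\}$. When $nm\ge e^{8c_1}$, one may take $c_2^{-1}=256\sigma^2$.*

**Corollary 1** *Under Assumptions A and B with $c_1$ and $\sigma$ fixed,*

$$
\mathrm{RMSE}(\hat{\boldsymbol\theta},\boldsymbol\theta^0)=O_p\big(\rho+\sqrt{\Lambda_0}\big).
$$

*In particular, the rate is $O_p(\rho\log(nm))$ if $\sqrt{\Lambda_0}=O_p(\rho\log(nm))$, and it is $O_p(\rho)$ if $\sqrt{\Lambda_0}=O_p(\rho)$.*

Part (ii) and the rate $O_p(\rho\log(nm))$ together make up Theorem 1 of Dai et al. (2019). The penalty condition for that rate is their condition $\Lambda_0\le\eta^2/4$, with $\eta$ of order $\rho\log(nm)$.

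The original proof treats the range $\eta\ge16c_1\sqrt K\kappa_1$ and obtains (3) up to a constant factor. Part (i) covers that whole range, with $\sqrt2$ in place of the factor $nm$ and with no dependence on $L$. The constant $L$ enters only to cover matrices with fewer than $e^{8c_1}$ entries in part (ii). The restriction $nm\ge2$ is necessary. For a single entry with $\theta^0=0$, $L=1$, errors $\pm1$ and no penalty, the RMSE is always $1$, so (3) fails at $\eta=1$ for every $c_2>0$.

Evaluating $\kappa_1$ and $\kappa_2$ for particular weights is a separate question, which Dai et al. (2019) address for kernel weights in their Corollary 1 and which we do not revisit. Whenever weights with window size $h=(K|\Omega|)^{-1/(2\alpha+1)}$ satisfy $\kappa_1=O_p(h^\alpha)$ and $\kappa_2=O_p((|\Omega|h)^{-1})$, substitution gives

$$
\rho=O_p\Big(|\Omega|^{-\frac{\alpha}{2\alpha+1}}K^{\frac1{2(2\alpha+1)}}\Big).
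$$

If $\sqrt{\Lambda_0}$ is at most of this order, our Corollary 1 yields their kernel rate without the factor $\log(nm)$.

## 5. Summary

This article proves the error bound for the smooth neighborhood recommender by comparing the estimator with the smoothed ratings. The proof also shows where the guarantee comes from. The factorization is used only through (1), so the rate is supplied by the smoothing step. Any further gain from low rank would require a finer argument.

## Appendix: technical proofs

**Proof of Lemma 1.** Since $\sum_b\omega_{ab}=1$,

$$
\sum_b\omega_{ab}(r_b-\theta_a)^2=(\theta_a-\bar r_a)^2+\Big(\sum_b\omega_{ab}r_b^2-\bar r_a^2\Big),
$$

and the last bracket does not depend on $\boldsymbol\theta$. Hence (1) and $\Lambda\ge0$ give $\|\hat{\boldsymbol\theta}-\bar{\boldsymbol r}\|^2\le\|\boldsymbol\theta^0-\bar{\boldsymbol r}\|^2+\Lambda_0$. Taking square roots and using the triangle inequality,

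$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta^0\|\le\|\hat{\boldsymbol\theta}-\bar{\boldsymbol r}\|+\|\bar{\boldsymbol r}-\boldsymbol\theta^0\|\le2\|\bar{\boldsymbol r}-\boldsymbol\theta^0\|+\sqrt{\Lambda_0}.\qquad\square
$$

**Proof of Theorem 1.** Write $\bar{\boldsymbol r}-\boldsymbol\theta^0=\boldsymbol B+\boldsymbol Z$, where $B_a=\sum_b\omega_{ab}(\theta^0_b-\theta^0_a)$ and $Z_a=\sum_b\omega_{ab}\varepsilon_b$. Only linked pairs carry weight, so Assumption A and $\max_a|\theta_a^0|\le L$ give

$$
\|\boldsymbol B\|\le\max_a|B_a|\le\min\{c_1\sqrt K\kappa_1,\ 2L\}. \tag{4}
$$

Put $v=\sigma^2\kappa_2$. By Assumption B, $Ee^{tZ_a}=\prod_bEe^{t\omega_{ab}\varepsilon_b}\le e^{vt^2/2}$ for all $t$. For a standard normal variable $g$ independent of the errors,

$$
Ee^{\|\boldsymbol Z\|^2/(4v)}\le\frac1N\sum_aEe^{Z_a^2/(4v)}=\frac1N\sum_aEe^{gZ_a/\sqrt{2v}}\le Ee^{g^2/4}=\sqrt2. \tag{5}
$$

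Here the first step is convexity of the exponential, the second is the identity $Ee^{sg}=e^{s^2/2}$ applied given $Z_a$, and the third is the bound on $Ee^{tZ_a}$ applied given $g$.

Suppose that $\eta\ge8\|\boldsymbol B\|$. By Lemma 1,

$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta^0\|\le2\|\boldsymbol Z\|+\eta/4+\eta/2,
$$

so an error of at least $\eta$ forces $\|\boldsymbol Z\|\ge\eta/8$. By (5) and Markov's inequality, this has probability at most $\sqrt2\,e^{-\eta^2/(256v)}$. Thus (2) holds, and so does (3) for any $c_2\le1/(256\sigma^2)$, because $\sqrt2\le N$. By (4), this case covers all of part (i).

It remains to treat part (ii) when $\eta<8\|\boldsymbol B\|$. Then (4) and $\eta\ge\sqrt K\kappa_1\log N$ force $N<e^{8c_1}$ and $\eta<16L$. Also $1=(\sum_b\omega_{ab})^2\le N\kappa_2$. Therefore

$$
c_2\eta^2/\kappa_2\le256\,c_2L^2e^{8c_1}\le\tfrac12<\log N,
$$

and (3) holds because its right-hand side exceeds one. $\square$

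**Proof of Corollary 1.** For $M\ge8c_1$, apply (2) with $\eta=M\rho+2\sqrt{\Lambda_0}$. Since $\eta^2\ge M^2\kappa_2$, the probability is at most $\sqrt2\,e^{-M^2/(256\sigma^2)}$. This bound does not depend on the design, so it also holds unconditionally, and it tends to zero as $M\to\infty$. $\square$
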